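# Which trees make tree-sparse principal component analysis hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tree-sparse PCA, the spike of a Wishart model lives on a rooted subtree $T$ with $k$ nodes inside a binary tree with $d$ nodes. Order $k$ samples suffice statistically. When the nonzero entries have equal magnitude, a natural semidefinite program is known to fail below order $k^2$ samples, whatever the shape of $T$. We determine the polynomial-time sample complexity of each shape separately. Up to a factor $d^{o(1)}$ it is $k^2/\Delta(T)$, where $\Delta(T)$ measures how far any part of $T$ outgrows the rate $\sqrt2$ per level. One algorithm, which does not know the shape, attains this bound with no logarithmic loss. It also estimates every tree-sparse signal from $O(k^2/\log d)$ samples. The lower bound is a reduction from partite bipartite planted clique. It applies to the orbit of an arbitrary vector under the symmetries of the tree, and so also determines the polynomial-time detection threshold of every such orbit.

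## 1 Introduction

Sparse principal component analysis is a standard example of a statistical-computational gap. Ignoring logarithms, a $k$-sparse spike in dimension $d$ can be estimated from $k$ samples, while efficient algorithms appear to need $\min\{k^2,d\}$. In wavelet coordinates the large coefficients of a signal tend to form a rooted subtree (Baraniuk et al., 2010), and one may hope that this makes the problem easier.

Wang, Lou and Pananjady (2023), henceforth WLP, studied this question. They showed that exhaustive search over subtrees needs $O(k)$ samples, and gave an efficient method that needs $O(k^2\log(d/k^2))$. Their evidence of hardness concerns *flat* signals, whose nonzero entries are $\pm k^{-1/2}$. For a suitable constant signal strength and sample size $n\asymp d$, their Proposition 2 shows that a tree-constrained semidefinite program (SDP) fails when $n\le ck^2$.

That statement holds for every subtree, although subtrees range from long thin ones to complete ones. This suggests a finer question.

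> *For which shapes of tree is the barrier real, and how many samples does each shape need in polynomial time?*

Even the existence of one hard flat shape requires an argument. If ancestors may carry negligible weight, an ordinary sparse vector can be placed on the leaves, and hardness is inherited from sparse PCA. A flat signal leaves a trail at full strength from the root to every node of its support. A reduction must lay these trails without knowing where they lead.

### 1.1 Contributions and organization

Section 2 defines
$$
\Delta(T)=\max_{u,\,j}\ 2^{-j}\,\big(\text{number of nodes of $T$ exactly $j$ levels below $u$}\big)^2 .
$$
For constant signal strength, Section 3 proves the following.

- A polynomial-time algorithm estimates a flat signal on $T$ from $O(k^2/\Delta(T))$ samples. It estimates any tree-sparse signal from $O(k^2/\log d)$ samples, provided $k$ is at least the height of the tree (Theorem 1).
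- Under a planted clique conjecture, no polynomial-time algorithm succeeds with $d^{-\varepsilon}k^2/\Delta(T)$ samples, even if it is told the shape of $T$. The reduction accepts any vector, flat or not (Theorem 2).
- For low-degree polynomials, a corresponding bound holds unconditionally, with $d^{\varepsilon}$ replaced by the degree times $\log^2 d$ (Proposition 1).

Section 4 works out examples. Regular trees undergo a transition at branching rate $\sqrt2$. For $k\asymp\sqrt d$, every exponent between $k$ and $k^2$ occurs. The hardest flat trees are as hard as unstructured sparse vectors, up to $d^{o(1)}$. Proofs of the general results are in the appendix.

### 1.2 Related work

**Algorithms for sparse PCA.** Covariance thresholding uses $O(k^2\log(d/k^2))$ samples (Deshpande and Montanari, 2016). Enumerating small subsets of the support saves any constant factor, at the price of a larger exponent in the running time (Ding et al., 2019; Novikov, 2023). We borrow this idea. The tree allows an unbounded saving, because it has only polynomially many connected sets of logarithmic size. Our refinement step is a variant of the projected power method of Yuan and Zhang (2013) and WLP. Recent combinatorial algorithms (Kumar et al., 2026; Iakovidis and Pensia, 2026) address general covariance matrices rather than tree structure.

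**Reductions.** Planted clique hardness of sparse PCA begins with Berthet and Rigollet (2013). See Brennan and Bresler (2019) for the spiked Wishart model and WLP for path sparsity. These reductions each produce a particular hard prior. Ours takes the signal to be hidden as an input.

Two ingredients come from Brennan and Bresler (2020): our hardness assumption, and the device of applying a design matrix to Gaussian data and then restoring isotropic noise. We obtain the Gaussian data from empirical moments, in the spirit of central limit theorems for Wishart matrices and tensors (Bubeck et al., 2016; Mikulincer, 2022), and claim no novelty for that step. The new ingredient is the design matrix of Lemma 3.

**Detection on trees.** Arias-Castro et al. (2008) study the statistical limits of detecting a mean shift along a path in a tree. The rate $\sqrt2$ is familiar as the point at which two independent random subtrees of the binary tree begin to have a large intersection (see Hawkes, 1981). We know of no earlier shape-dependent computational threshold for tree-sparse PCA, and no earlier reduction for its flat case.

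## 2 Problem setting, background, and examples

Index the coordinates of $\mathbb R^d$, where $d=2^h-1$, by the binary strings of length less than $h$. These form a complete binary tree rooted at the empty string. We observe independent samples from
$$
\mathcal D(\lambda;v)=\mathcal N(0,I+\lambda vv^\top),\qquad \|v\|_2=1,\quad \lambda>0 .
$$
Let $\mathcal T^k$ be the family of connected sets of $k$ nodes that contain the root. A vector is *$k$-tree-sparse* if its support lies in some $T\in\mathcal T^k$. It is *flat on $T$* if its entries are $\pm k^{-1/2}$ on $T$ and zero elsewhere.

The problem is unchanged if we flip signs of coordinates or swap the two subtrees below a node. Write $\mathcal O(v)$ for the orbit of $v$ under the group generated by these moves. If $v$ is flat on $T$, then $\mathcal O(v)$ consists of all flat vectors on rooted subtrees isomorphic to $T$. Knowing the orbit therefore means knowing the shape.

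**Definition 1.** The *window* $W(u,j)$ is the set of the $2^j$ descendants of $u$ that lie exactly $j\ge0$ levels below it. Define
$$
N(v)=\min_{W}\frac{|W|}{\|v_W\|_2^4},\qquad \Delta(T)=\max_W\frac{|T\cap W|^2}{|W|},
$$
where $W$ ranges over all windows.

Up to the dependence on $\lambda$, $N(v)$ is the number of samples that ordinary PCA needs on the best window. For $T\in\mathcal T^k$ we have $1\le\Delta(T)\le k$. If $v$ is flat on $T$, then $N(v)=k^2/\Delta(T)$.

### 2.1 Example: regular trees

Let $0\le\alpha\le1$ and $m<h$. In the tree $T_{\alpha,m}$, a node of depth $l<m$ has two children if $\lfloor\alpha(l+1)\rfloor>\lfloor\alpha l\rfloor$, and one child otherwise. Level $l\le m$ then has $2^{\lfloor\alpha l\rfloor}$ nodes, so the branching rate is $2^\alpha$.

A window $W(u,j)$ contains at most $2^{\alpha j+1}$ nodes of this tree, and none if $j>m$. Combining this with the windows $W(\mathrm{root},0)$ and $W(\mathrm{root},m)$ gives
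$$
\tfrac14\max\{1,2^{(2\alpha-1)m}\}\le\Delta(T_{\alpha,m})\le4\max\{1,2^{(2\alpha-1)m}\}.\tag{1}
$$

### 2.2 Notation

The depth of node $u$ is $|u|$. A subscript $S$ restricts a vector or a square matrix to the coordinates in $S$. For matrices, $\|\cdot\|$ is the operator norm. We set $\bar n=n\lambda^2/(1+\lambda)^2$ and $\kappa=N(v)^{-1/2}$, so that
$$
\|v_{W(u,j)}\|_2^2\le\kappa\,2^{j/2}\quad\text{for all }u,j.\tag{2}
$$
Limits are taken as $h\to\infty$. As is customary for reductions, algorithms may use real arithmetic and draw Gaussian variables. Sequences of parameters and signals are assumed computable in time polynomial in $d$. This assumption can be dropped if Conjecture 1 is made for nonuniform algorithms.

## 3 General results

### 3.1 A scan followed by two projected power steps

Let $\Pi$ be Euclidean projection onto the $k$-tree-sparse vectors. It can be computed in time $O(kd)$ (Cartis and Thompson, 2013).

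**Algorithm 1.** The input is $k$ and the sample covariances $\widehat\Sigma^{(0)},\widehat\Sigma^{(1)},\widehat\Sigma^{(2)}$ of three independent batches of $n$ samples.

1. Call $S$ a *candidate* if it is a window or a connected set of at most $h$ nodes. For each candidate with $|S|+h\le n$, compute
$$
\operatorname{score}(S)=\frac{\lambda_{\max}(\widehat\Sigma^{(0)}_S)-1}{\sqrt{|S|+h}} .
$$
2. Let $\widehat S$ have the highest score. Let $\widehat v_0$ be a top unit eigenvector of $\widehat\Sigma^{(0)}_{\widehat S}$, padded with zeros.
3. For $i=1,2$, let $\widehat v_i$ be the normalization of $\Pi\big((\widehat\Sigma^{(i)}-I)\widehat v_{i-1}\big)$. Output $\widehat v_2$.

By the Catalan bound, at most $4^t$ connected sets of size $t$ have a given top node. There are thus $O(d^3)$ candidates, and the algorithm runs in polynomial time.

**Theorem 1.** *There are universal constants $C_0,C$ such that each of the following conclusions holds with probability at least $1-3/d$.*

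*(a) Under $\mathcal N(0,I)$, no score exceeds $C_0/\sqrt n$. Under $\mathcal D(\lambda;v)$, for any unit vector $v$, some score exceeds $C_0/\sqrt n$ if $\bar n\ge ChN(v)$.*

*(b) If $v$ is $k$-tree-sparse, $k\ge h$, and $\bar n\ge Ck^2/h$, then*
$$
\min_\pm\|\widehat v_2\pm v\|_2\le C\sqrt{k/\bar n}.\tag{3}
$$

*(c) If $v$ is flat on $T\in\mathcal T^k$, $k\ge h$, and $\bar n\ge Ck^2/\Delta(T)$, then (3) holds.*

If $k<h$, one first discards all but the top $k$ levels, which contain the support.

The error in (3) is the one WLP obtain for exhaustive search. When $d\ge k^{2+\Omega(1)}$, part (b) improves their efficient sample bound by a factor of order $\log^2d$. It also gives consistent estimation in the regime of their SDP lower bound, for every tree, as long as $k^2=o(d\log d)$.

### 3.2 Average-case hardness of every signal

**Definition 2.** In the problem $\mathrm{BPC}(M,R,J,q)$ we observe an $M\times Jq$ matrix of signs. Its rows are divided into $R$ equal blocks, and its columns into $J$ blocks of size $q$. Under $H_0$ the entries are independent and uniform. Under $H_1$ we additionally choose one row from each row block and one column from each column block, uniformly and independently, and set the resulting $R\times J$ submatrix to $+1$.

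**Conjecture 1.** *Suppose $M$ and $Jq$ are polynomially related, and that $R\le M^{1/2-\delta}$ and $J\le(Jq)^{1/2-\delta}$ for some fixed $\delta>0$. Then the two error probabilities of any randomized polynomial-time test for $\mathrm{BPC}(M,R,J,q)$ sum to at least $1-o(1)$.*

This is the $k$-BPC conjecture of Brennan and Bresler (2020), weakened by the slack $\delta$. It is the bipartite counterpart of the conjecture WLP use for paths.

**Theorem 2.** *Assume Conjecture 1 and fix $\varepsilon,A>0$. Let $(v,n,\lambda)$ be any sequence with $\|v\|_2=1$, $n\le d^A$ and*
$$
n\lambda^2\le d^{-\varepsilon}N(v).
$$
*Draw $v_*$ uniformly from $\mathcal O(v)$, and then draw $n$ samples from $\mathcal D(\lambda;v_*)$.*

*(a) No polynomial-time test distinguishes these samples from $n$ samples of $\mathcal N(0,I)$ with nonvanishing advantage.*

*(b) If $n\lambda^2$ is bounded away from zero, then every unit-norm polynomial-time estimator satisfies $\langle\widehat v,v_*\rangle\to0$ in probability.*

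The algorithm in Theorem 2 may know $v$. Some averaging over the orbit is unavoidable, since an algorithm could simply output $v$. For algorithms that respect the symmetries of the tree, the conclusion holds at $v$ itself.

For constant $\lambda$, Theorems 1(a) and 2(a) show that the polynomial-time detection threshold of every orbit is $N(v)\,d^{\pm o(1)}$.

The reduction explains the rate $\sqrt2$. It cuts the tree into layers of $b$ levels, and in each layer it shares the signal among $K$ planted columns. By (2), signal mass can grow by a factor $2^{b/2}$ per layer, so we take $K=2^{b/2}$ to keep each share small. Each planted column has $q$ possible values, and the reduction must make room for all $Kq$ possibilities. The tree widens by $2^b$ per layer, so there is room for $q\approx K$. This is exactly where planted clique becomes hard.

### 3.3 An unconditional bound for low-degree polynomials

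For the testing problem of Theorem 2(a), let $\mathrm{Adv}_D$ be the supremum of $\mathbb E_{H_1}f/(\mathbb E_{H_0}f^2)^{1/2}$ over nonzero polynomials $f$ of degree at most $D$.

**Proposition 1.** *For all $v,n,\lambda,D$,*
$$
\mathrm{Adv}_D^2\le1+4\sum_{j=1}^{\lfloor D/2\rfloor}\left(\frac{(n+D)\lambda^2Dh^2}{N(v)}\right)^{j}.
$$

Thus polynomials of degree $D\le n$ fail when $n\lambda^2=o(N(v)/(Dh^2))$. This bound remains informative when $k=d^{o(1)}$.

## 4 End-to-end analysis for specific examples

Fix $\lambda>0$ and a sequence of trees $T\in\mathcal T^k$ with $k\ge d^{\Omega(1)}$. We say that $T$ has *threshold* $n_*$ if the following hold for every $\varepsilon>0$.

- With $k^{\varepsilon}n_*$ samples, some polynomial-time estimator is consistent, up to sign, for all flat signals of shape $T$.
- With $k^{-\varepsilon}n_*$ samples, no polynomial-time estimator has nonvanishing correlation with a random such signal.

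Theorems 1(c) and 2(b) give the answer to our question.

**Corollary 1.** *Under Conjecture 1, the threshold of $T$ is $k^2/\Delta(T)$.*

### 4.1 Regular trees

Fix $\alpha\in(0,1]$ and take $m\asymp h$. Then $T_{\alpha,m}$ has $k\asymp2^{\alpha m}$ nodes, and (1) yields the following.

**Corollary 2.** *Under Conjecture 1, the threshold of $T_{\alpha,m}$ is $k^{\min\{2,\,1/\alpha\}}$.*

The quadratic gap persists for all branching rates up to $\sqrt2$. Above that rate it shrinks continuously, and it closes at rate $2$.

### 4.2 A thin tree with one dense branch

Fix $\gamma\in[0,1]$ and let $j=\lfloor\gamma(h-1)/2\rfloor$. Form $T$ from $T_{1/2,h-1}$ by adding all descendants of one of its nodes of depth $h-1-j$. Then $k\asymp\sqrt d$.

The function $\sqrt\Delta$ is subadditive over unions of node sets. The added set contains a window of size $2^j$ and has at most $2^j$ nodes in any level. Hence $2^j\le\Delta(T)\le(2+2^{j/2})^2$, so $\Delta(T)\asymp k^\gamma$.

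**Corollary 3.** *Under Conjecture 1, this tree has threshold $k^{2-\gamma}$.*

For $0<\gamma<1$, a vanishing fraction of the support, at an unknown location, lowers the exponent for estimating the entire signal. The SDP lower bound applies to all these trees alike, so the SDP can be suboptimal by a factor of order $k$.

### 4.3 The hardest trees

Summing (2) over the windows below the root gives $N(v)\le6d$. Every flat signal therefore has $N(v)\le\min\{k^2,6d\}$.

Conversely, take $\alpha=\min\{1,\lceil\log_2k\rceil/(h-1)\}$ and prune $T_{\alpha,h-1}$ to exactly $k$ nodes. Pruning cannot increase $\Delta$, so (1) gives $\Delta\le32\max\{1,k^2/d\}$.

**Corollary 4.** *Under Conjecture 1, the largest threshold of a tree in $\mathcal T^k$ is $\min\{k^2,d\}$.*

For the worst shape, the barrier that WLP found for their SDP thus extends to all polynomial-time algorithms, up to $d^{o(1)}$.

## 5 Discussion

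The computational cost of a flat tree-sparse signal is set by its densest window, with density measured against growth at rate $\sqrt2$.

Three questions remain. First, the reduction loses $d^{o(1)}$, while Proposition 1 suggests that the true loss is polylogarithmic. Second, we use Conjecture 1 with many more rows than columns, and we have not derived Theorem 2 from ordinary planted clique. Third, for signals that are far from flat we have determined only the detection threshold. Estimation can then proceed in stages, with recovered nodes revealing where to look next, and its threshold need not equal $N(v)$.

## A Appendix

### A.1 Proof of Theorem 1

Write $E=\widehat\Sigma-I-\lambda vv^\top$ for the noise in one batch. For a fixed subspace $F$ of dimension $m$ with orthogonal projector $P_F$, with probability at least $1-2e^{-t}$,
$$
\|P_FEP_F\|\le C(1+\lambda)\left(\sqrt{\frac{m+t}{n}}+\frac{m+t}{n}\right)\tag{4}
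$$
(Vershynin, 2018, Exercise 4.7.3). There are $e^{O(h)}$ candidates. So for a universal $C_0\ge1$, with probability at least $1-e^{-h}$, the first batch satisfies
$$
\|E_S\|\le C_0(1+\lambda)\sqrt{(|S|+h)/n}\quad\text{for every scored candidate }S.\tag{5}
$$

**Lemma 1.** *Let $S$ be a candidate and let $\gamma=\|v_S\|_2^2/\sqrt{|S|+h}$. If $\bar n\ge16C_0^2/\gamma^2$ and (5) holds, then the highest score is at least $3\lambda\gamma/4$, and*
$$
a:=\langle\widehat v_0,v\rangle^2\ge\frac\gamma2\sqrt{|\widehat S|+h}.
$$

*Proof.* Since $|S|+h\le\gamma^{-2}\le n$, the set $S$ is scored. The hypothesis says that $C_0(1+\lambda)/\sqrt n\le\lambda\gamma/4$. By (5), the score of $S$ is at least $3\lambda\gamma/4$, and hence so is that of $\widehat S$. Using (5) again,
$$
\lambda a=\widehat v_0^\top\widehat\Sigma^{(0)}\widehat v_0-1-\widehat v_0^\top E\,\widehat v_0\ge\left(\tfrac34-\tfrac14\right)\lambda\gamma\sqrt{|\widehat S|+h}.\qquad\blacksquare
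$$

**Part (a).** The statement under the null is (5) with $\lambda=0$. Under the alternative, the best window has $\gamma^2\ge1/((h+1)N(v))$. Lemma 1 gives a score of at least $3\lambda\gamma/4>C_0/\sqrt n$.

**Initialization for part (b).** Let $T\in\mathcal T^k$ contain the support. A depth-first tour of $T$ makes $2k-1$ visits to nodes. Cutting it into runs of $h$ visits covers $T$ by at most $3k/h$ connected sets of size at most $h$. One of them has squared mass at least $h/(3k)$, and so $\gamma^2\ge h/(18k^2)$. Lemma 1 gives $a\ge h/(9k)$.

**Initialization for part (c).** If $\Delta(T)<h$, part (b) applies. Otherwise the best window has $|W|\ge\Delta(T)\ge h$, and so $\gamma^2\ge\Delta(T)/(2k^2)$. Flatness gives $a\le|\widehat S|/k$. Lemma 1 then implies $a^2\ge\gamma^2ka/4$, that is, $a\ge\Delta(T)/(8k)$.

In both cases $n\ge k$, and $a\bar n/k$ exceeds any prescribed constant once $C$ is large enough.

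**The power steps.** Let $w$ be a unit vector independent of the current batch, and put $\beta=\lambda\langle w,v\rangle$. Then $(\widehat\Sigma-I)w=\beta v+Ew$. Let $p$ be the projection of this vector, supported in $T'\in\mathcal T^k$.

Since $\beta v$ is also tree-sparse, $\|p-\beta v-Ew\|_2\le\|Ew\|_2$. Expanding the square gives $\|p-\beta v\|_2^2\le2\langle Ew,p-\beta v\rangle$, and hence
$$
\|p-\beta v\|_2\le2\|(Ew)_{T\cup T'}\|_2 .
$$
Apply (4) to the span of $w$ and the coordinate vectors of $T\cup T'$, with a union bound over the at most $4^k$ choices of $T'$. With probability at least $1-e^{-k}$, the right side is at most $C(1+\lambda)\sqrt{k/n}$. After normalization,
$$
\min_\pm\left\|\frac{p}{\|p\|_2}\pm v\right\|_2\le\frac{C'}{|\langle w,v\rangle|}\sqrt{\frac{k}{\bar n}} .
$$
For $w=\widehat v_0$ this is at most $1$, so $|\langle\widehat v_1,v\rangle|\ge1/2$. Taking $w=\widehat v_1$ then gives (3). The total failure probability is at most $e^{-h}+2e^{-k}\le3/d$. $\blacksquare$

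### A.2 Proof of Theorem 2

We state two lemmas, deduce the theorem, and then prove the lemmas. The first converts a planted clique instance into Gaussian observations.

**Lemma 2.** *Let $x_1,\dots,x_M$ be the rows of a $\mathrm{BPC}(M,R,J,q)$ instance. Let $\alpha_1,\dots,\alpha_P$ be distinct nonempty sets of columns, and put $\chi(x)=(\prod_{i\in\alpha_p}x(i))_{p\le P}$. With an independent $Z\sim\mathcal N(0,I_P)$, set*
$$
H=\frac1{\sqrt2}\Big(\frac1{\sqrt M}\sum_{t=1}^M\chi(x_t)+Z\Big),\qquad\theta=\frac R{\sqrt{2M}} .
$$
*Up to total variation $O(\sqrt{P^3/M}+\sqrt{RP/M})$, the law of $H$ is $\mathcal N(0,I_P)$ under $H_0$. Under $H_1$, given the planted column set $B$, it is $\mathcal N(\theta\mathbf m,I_P)$ up to the same error, where $\mathbf m_p=\mathbf 1\{\alpha_p\subseteq B\}$.*

Next fix a small rational $\eta\in(0,1/2)$, to be chosen in terms of $\varepsilon$ and $A$. Set
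$$
b=2\lceil\eta h\rceil,\qquad K=2^{b/2}\asymp d^{\eta},\qquad q=\lceil K^{1+\eta}\rceil,\qquad L=\lceil(A+1)/\eta\rceil .
$$
Note that $L$ is a constant.

A *word* of length $r$ is a pair $(c,\sigma)\in[K]^r\times[q]^r$. A *key* is a map $s:[L]\times[K]\to[q]$. For $c\in[K]^r$ write $s(c)=(s(1,c_1),\dots,s(r,c_r))$. The word $(c,\sigma)$ *matches* $s$ if $\sigma=s(c)$; the empty word always matches. Let $\mathcal J$ be the set of words of lengths $0,\dots,L$, and let $\zeta_s\in\{0,1\}^{\mathcal J}$ indicate those that match $s$.

**Lemma 3.** *Given any unit vector $v$, one can sample in polynomial time a matrix $Y\in\mathbb R^{d\times\mathcal J}$ with the following properties.*

*(i) For every fixed key $s$, the vector $Y\zeta_s$ is uniform on $\mathcal O(v)$.*

*(ii) With probability $1-o(1)$, $\|Y\|^2\le d^{5\eta}\kappa$.*

**Proof of part (a).** Let $r_0\ge1$ be the least integer with $K^{2r_0}\ge n$, so that $r_0\le L$. Let $\mathcal I$ be the set of words of length $r_0$. Put
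$$
P=|\mathcal I||\mathcal J|,\qquad R=P^2,\qquad M=K^2R^2,\qquad J=2LK .
$$
Both $M$ and $Jq$ are polynomially related to $d$. Moreover $R=\sqrt M/K$ and $J^2=O(K^{-\eta}Jq)$. Thus Conjecture 1 applies to $\mathrm{BPC}(M,R,J,q)$.

Label the columns by $[2L]\times[K]\times[q]$, with blocks given by the first two indices. Under $H_1$, the planted columns with first index at most $L$ define a key $s$, and the others define a key $s'$. To the pair $((c',\sigma'),(c,\sigma))\in\mathcal I\times\mathcal J$, where $(c,\sigma)$ has length $r$, assign the column set
$$
\{(L+i,c'_i,\sigma'_i):i\le r_0\}\ \cup\ \{(i,c_i,\sigma_i):i\le r\}.
$$
These sets are distinct and nonempty. Such a set is entirely planted exactly when both words match their keys.

Lemma 2 therefore gives a matrix $H\in\mathbb R^{\mathcal I\times\mathcal J}$ that has, up to total variation $o(1)$, independent Gaussian entries of unit variance. Its mean is zero under $H_0$ and $\theta\,\xi\zeta_s^\top$ under $H_1$. Here $\theta=1/(\sqrt2K)$, and $\xi\in\{0,1\}^{\mathcal I}$ indicates the $K^{r_0}$ words that match $s'$.

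Independently draw $Y$ from Lemma 3, and draw $G\in\mathbb R^{n\times\mathcal I}$ with independent $\mathcal N(0,K^{-r_0})$ entries. We have $|\mathcal I|=(Kq)^{r_0}\ge n$ and $K^{r_0}\le K\sqrt n$. So with probability $1-o(1)$,
$$
\|G\|^2\le9q^{r_0}\le9\cdot2^L(K\sqrt n)^{1+\eta}\le\sqrt n\,d^{(A+2)\eta}.
$$
Consider the linear map $\Phi(H)=\theta^{-1}\sqrt\lambda\,GHY^\top$ between spaces of matrices with the Frobenius norm. With probability $1-o(1)$,
$$
\|\Phi\|^2=2K^2\lambda\|G\|^2\|Y\|^2\le\lambda\sqrt n\,\kappa\,d^{(A+10)\eta}\le d^{-\varepsilon/2+(A+10)\eta}.
$$
Choose $\eta$ so that this is at most $1$. When $\|\Phi\|\le1$, output
$$
X=\Phi(H)+Z',\qquad Z'\sim\mathcal N(0,I-\Phi\Phi^*).
$$
Otherwise output zero.

Up to total variation $o(1)$, under $H_0$ the output is an $n\times d$ standard Gaussian matrix. Under $H_1$ it is $\sqrt\lambda\,(G\xi)(Y\zeta_s)^\top$ plus an independent standard Gaussian matrix. For any fixed keys, $G\xi\sim\mathcal N(0,I_n)$, and $v_*=Y\zeta_s$ is independent of it and uniform on $\mathcal O(v)$. Given $v_*$, the rows are therefore independent samples from $\mathcal D(\lambda;v_*)$. A test with nonvanishing advantage would contradict Conjecture 1.

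**Proof of part (b).** Suppose that for some $c>0$ and infinitely many $h$, we have $\langle\widehat v,v_*\rangle^2\ge c$ with probability at least $c$. Take $n'=\lceil d^{\varepsilon/4}\rceil n$ further samples, and reject the null if their empirical variance along $\widehat v$ exceeds $1+c\lambda/2$.

Since $n'\min\{\lambda,1\}^2\to\infty$, Chebyshev's inequality shows that this test rejects with probability $o(1)$ under the null. Under the alternative it rejects with probability at least $c-o(1)$ along those $h$. But $(n+n')\lambda^2\le d^{-\varepsilon/2}N(v)$ for large $h$, which contradicts part (a). $\blacksquare$

#### A.2.1 Proof of Lemma 2

For measurable $\phi:\mathbb R^P\to[0,1]$, put $F(y)=\mathbb E\phi((y+Z)/\sqrt2)$. Differentiating the Gaussian density shows that the first three derivatives of $F$ in any unit direction are bounded by a universal constant.

Condition on the planted rows and columns, if there are any. The rows are then independent. For an unplanted row, $\chi(x_t)$ has mean zero, identity covariance and norm $\sqrt P$. By Taylor's theorem, replacing it with an independent $\mathcal N(0,I_P)$ vector changes $\mathbb EF(M^{-1/2}\sum_t\chi(x_t))$ by $O((P/M)^{3/2})$. Replacing all unplanted rows in turn costs $O(\sqrt{P^3/M})$. This proves the claim under $H_0$.

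For a planted row, $\mathbb E\chi(x_t)=\mathbf m$. The planted rows thus sum to $R\mathbf m$ plus an error whose expected squared norm is at most $RP$. Since $F$ is Lipschitz, replacing this error with an independent $\mathcal N(0,RI_P)$ vector costs $O(\sqrt{RP/M})$. After these replacements, $H$ has law $\mathcal N(\theta\mathbf m,I_P)$. $\blacksquare$

#### A.2.2 Proof of Lemma 3

**Construction.** Let $r(u)=\lfloor|u|/b\rfloor\le L$. Give each node $y$ whose depth is a positive multiple of $b$ an independent uniform label $a(y)\in[K]$. The *code* $c(u)\in[K]^{r(u)}$ lists the labels on the path from the root to $u$, including that of $u$ if it has one.

For every node $u$ and every $\sigma\in[q]^{r(u)}$, draw a uniform sign $\epsilon(u,\sigma)$ and a uniform bit $\beta(u,\sigma)$, all independently. If $\sigma$ is longer than $r(u)$, then $\beta(u,\sigma)$ refers to its prefix of length $r(u)$.

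For $u=u_1\cdots u_l$, let $\pi(u,\sigma)$ be the node of depth $l$ whose $i$th bit is
$$
u_i\oplus\beta(u_1\cdots u_{i-1},\sigma).
$$
For fixed $\sigma$, this is a bijection of level $l$. Define
$$
Y=\sum_u\ \sum_{\sigma\in[q]^{r(u)}}\epsilon(u,\sigma)\,v_u\ e_{\pi(u,\sigma)}\,e_{(c(u),\sigma)}^\top .
$$

**Property (i).** Fix $s$, condition on the labels, and write $\sigma_u=s(c(u))$. Then
$$
Y\zeta_s=\sum_u\epsilon(u,\sigma_u)\,v_u\,e_{\pi(u,\sigma_u)}.
$$
If $y$ is an ancestor of $u$, then $\sigma_y$ is a prefix of $\sigma_u$. Hence $u\mapsto\pi(u,\sigma_u)$ is the tree automorphism that swaps the children of $y$ when $\beta(y,\sigma_y)=1$. These bits and the signs are independent and uniform, which proves (i).

**Reduction of (ii) to scalar sums.** Conditionally on the labels and bits, $Y$ is a Rademacher series. By Tropp (2015, Theorem 4.1.1),
$$
\Pr(\|Y\|\ge t)\le(d+|\mathcal J|)\,e^{-t^2/(2\nu)},\tag{6}
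$$
where $\nu$ is the largest of the column sums and row sums
$$
\sum_{u:\,c(u)=c}v_u^2\qquad\text{and}\qquad\sum_{(u,\sigma):\,\pi(u,\sigma)=z}v_u^2 .
$$
Set $\mu=\kappa q(q/K)^{h/b}$. Since $K^{h/b}=2^{h/2}$ and $q/K\le2K^\eta$, we have $\mu\le d^{3\eta}\kappa$ for large $h$. We will show that $\nu\le hd^\eta\mu$ with probability $1-o(1)$. Then (6) with $t^2=d^{5\eta}\kappa$ gives (ii).

Let $p=\lceil2/\eta\rceil$. For independent nonnegative variables, Rosenthal's (1970) inequality states that
$$
\mathbb E\Big(\sum_iX_i\Big)^p\le C_p\Big[\Big(\sum_i\mathbb EX_i\Big)^p+\sum_i\mathbb EX_i^p\Big],\qquad C_p\ge1 .
$$
Call $X\ge0$ *$i$-good* if $\mathbb EX^p\le(2C_p)^i\mu^{p-1}\mathbb EX$. We use three facts.

- A variable bounded by $\mu$ is $0$-good.
- A mixture of $i$-good variables is $i$-good.
- A sum of independent $i$-good variables whose total mean is at most $\mu$ is $(i+1)$-good.

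By Markov's inequality, an $L$-good variable of mean at most $\mu$ exceeds $d^\eta\mu$ with probability $O(d^{-2})$.

Fix a level $l$ and let $r=\lfloor l/b\rfloor$. For a node $u$ of depth $jb$ with $j\le r$, let $Q(u)$ be the squared mass of its descendants in level $l$. By (2),
$$
Q(u)\le\kappa\,2^{(l-jb)/2},\qquad\text{where}\quad K^{r-j}\le2^{(l-jb)/2}\le K^{r-j+1}.\tag{7}
$$

**Column sums.** Fix $c\in[K]^r$. For $u$ of depth $jb$, let $V(u)$ be the squared mass of the level-$l$ descendants of $u$ whose codes agree with $c$ in positions $j+1,\dots,r$. By (7),
$$
\mathbb EV(u)=K^{j-r}Q(u)\le\kappa K\le\mu .
$$
For $j=r$, the variable $V(u)$ is deterministic and so is $0$-good. For $j<r$,
$$
V(u)=\sum_{y\in W(u,b)}\mathbf 1\{a(y)=c_{j+1}\}\,V(y).
$$
The terms are independent, and each is a mixture of $V(y)$ and zero. By induction, $V(u)$ is $(r-j)$-good. The variable $V(\mathrm{root})$ is the contribution of level $l$ to the column sum for $c$.

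**Row sums.** Fix $z$ in level $l$. For $\sigma\in[q]^r$, the unique node mapped to $z$ by $\pi(\cdot,\sigma)$ is found by walking down from the root. At a node $y$ of depth $i-1$, the walk takes the child $z_i\oplus\beta(y,\sigma)$.

For $u$ of depth $jb$ and $\tau\in[q]^j$, start this walk at $u$ once for each $\sigma\in[q]^r$ extending $\tau$. Let $U(u,\tau)$ be the sum of the squared entries of $v$ at the endpoints. Each endpoint is uniform among the level-$l$ descendants of $u$. So by (7),
$$
\mathbb EU(u,\tau)=q^{r-j}\,2^{-(l-jb)}Q(u)\le\kappa(q/K)^{r-j}\le\mu/q .
$$
For $j=r$ there is a single endpoint, and $U(u,\tau)\le\kappa$ by (2). It is therefore $0$-good.

For $j<r$, all the walks share their first $b$ steps, which use only the bits $\beta(\cdot,\tau)$. If these steps end at $y$, then
$$
U(u,\tau)=\sum_{t\in[q]}U(y,\tau t).
$$
Different values of $t$ use disjoint sets of bits, none of which was used to find $y$. Given $y$, the terms are thus independent, with total mean at most $\mu$. By induction and mixing over $y$, the variable $U(u,\tau)$ is $(r-j)$-good. The row sum at $z$ is $U(\mathrm{root},\varnothing)$.

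There are at most $d$ pairs $(l,c)$ and $d$ nodes $z$. By a union bound, with probability $1-O(1/d)$ all the corresponding variables $V(\mathrm{root})$ and $U(\mathrm{root},\varnothing)$ are at most $d^\eta\mu$. A column sum involves at most $h$ levels, so $\nu\le hd^\eta\mu$. $\blacksquare$

### A.3 Proof of Proposition 1

Let $v'$ be uniform on $\mathcal O(v)$. The low-degree formula for the spiked Wishart model (Bandeira, Kunisky and Wein, 2020; Ding et al., 2019) gives
$$
\mathrm{Adv}_D^2=\sum_{j=0}^{\lfloor D/2\rfloor}\binom{n/2+j-1}{j}\lambda^{2j}\,\mathbb E\langle v,v'\rangle^{2j}.
$$
Let $\Omega=\sum_uv_u^2v_{\pi(u)}^2$ for a uniform tree automorphism $\pi$. Averaging over the signs gives $\mathbb E\langle v,v'\rangle^{2j}\le2^jj!\,\mathbb E\Omega^j$. The $j$th term is therefore at most $((n+D)\lambda^2)^j\,\mathbb E\Omega^j$.

For nodes $u,z$ of equal depth, let $\Omega(u,z)$ be the contribution of the subtree at $u$, conditionally on $\pi(u)=z$. By (2), its mean is
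$$
m(u,z)=\sum_j2^{-j}\|v_{W(u,j)}\|_2^2\,\|v_{W(z,j)}\|_2^2\le h\kappa^2 .
$$
Put $t=1/(2h^2\kappa^2)$ and $t_i=t(1+1/h)^i$, so that $t_i\le et$ for $i\le h$. We claim that $\mathbb Ee^{t\Omega(u,z)}\le e^{t_im(u,z)}$ whenever $u$ is $i$ levels above the leaves.

For $i=0$ this is an equality. For the inductive step, condition on the swap at $u$. The contributions of the two children are then independent. The conditional mean of $\Omega(u,z)$ takes two equally likely nonnegative values with average $m=m(u,z)$. Hence
$$
\mathbb Ee^{t\Omega(u,z)}\le e^{t_im}\cosh(t_im)\le e^{t_im(1+t_im/2)}\le e^{t_{i+1}m},
$$
where the last step uses $t_im/2\le e/(4h)\le1/h$.

At the root the claim gives $\mathbb Ee^{t\Omega}\le e^{e/2}<4$. For $1\le j\le D/2$ it follows that $\mathbb E\Omega^j\le4\,j!\,t^{-j}\le4(Dh^2\kappa^2)^j$. Summing over $j$ completes the proof. $\blacksquare$
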